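\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[left=2cm,right=2cm]{geometry}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Rounds versus Bits in Decentralized Quadratic Optimization:\\ A Lower Bound without Span Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Decentralized quasi-Newton methods seek the speed of Newton's method while exchanging only vectors. This paper limits the possible gain for every method whose messages are finite bit strings, with no restriction on local computation, randomization or encoding. Let two nodes hold strongly convex quadratics in dimension $p\ge 8$ with condition number $\kappa_f\ge 2$. If a method uses $T\ge1$ rounds and $B$ bits in total, and its worst-case expected relative error is at most $\epsilon\le 1/e$, then
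\[
\ln\frac1\epsilon=O\left(\frac{T}{\sqrt{\kappa_f}}+\frac{T(B+p\ln p)}{p^2}\right).
\]
Thus, in high dimension, improving on the order $\sqrt{\kappa_f}\ln(1/\epsilon)$ of accelerated gradient methods requires $\Omega(p^2/\sqrt{\kappa_f})$ bits. For fixed $\kappa_f$ and $o(p^2)$ bits, the heavy-ball method has the optimal leading constant on two nodes, as $p\to\infty$ and then $\epsilon\to0$. We also give a version of the bound for every fixed network. On paths, with vector-size messages and large enough $p$, it recovers the order of the classical lower bound for span methods. The proof combines a planted instance with the Busemann--Straus--Grinberg inequality from integral geometry.

\section{INTRODUCTION}

We study the communication that $n$ nodes of a connected undirected network need to solve
\begin{equation}\label{prob}
\m z^*=\arg\min_{\m z\in\R^p}\sum_{i=1}^n f_i(\m z),
\end{equation}
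where $f_i$ is private to node $i$, is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Nodes can send messages only to their neighbors. We write $\kappa_f=L/\mu$, and $\kappa_g$ denotes the condition number of the network.

First-order methods such as EXTRA \cite{extra} and gradient tracking \cite{gt} send a few vectors per round. Accelerated methods reach accuracy $\epsilon$ in $O(\sqrt{\kappa_f\kappa_g}\ln(1/\epsilon))$ rounds \cite{scaman,kovalev}. Arjevani and Shamir \cite{as} and Scaman et al.\ \cite{scaman} proved the corresponding lower bounds using quadratic functions. Their proofs assume that each new vector lies in a span generated by prescribed local operations. Recent lower bounds under bandwidth constraints use a related zero-respecting assumption \cite{tyurin}.

Second-order methods aim to do better by using curvature. ESOM \cite{esom}, Newton tracking \cite{nt} and decentralized BFGS \cite{dbfgs} do so with vector messages. Wang, Wu and Zhang \cite{wwz} apply quasi-Newton approximations to both the primal and the dual update. Their method DPDM sends at most $3p+2$ numbers to a neighbor per iteration and performs very well in their experiments, yet its proved complexity is no better than that of first-order methods. Stronger guarantees are available when full or compressed Hessians are exchanged \cite{liu,agafonov}. Obzherin et al.\ \cite{obzherin} recently asked for a lower bound on the amount of curvature information that a distributed method must communicate.

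These works raise a basic question: can some better use of vector messages beat the accelerated first-order rate on quadratic problems? Quadratics are the natural test, since the curvature is constant and one Newton step is exact. The bounds of \cite{as,scaman} do not answer the question. Their hard matrices are sparse, so a node could describe its whole function in a few vectors, and only the span assumption forbids this. That assumption also excludes random sketches and general compression of Hessians.

Much less is known for unrestricted methods. Arjevani and Shamir \cite{as} treated a single round with $o(p^2)$ bits. Dagan, Kur and Shamir \cite{dks} proved quadratic memory bounds for one-pass linear regression. The bit bounds in \cite{tl,ka} are about linear in $p$ for each node, and the quadratic bounds for linear systems in \cite{vww} do not restrict the condition number. Query bounds such as \cite{bhsw} do not apply to a node that knows its entire Hessian. To our knowledge, none of the earlier results gives the $\sqrt{\kappa_f}$ round bound for quadratics without a restriction on the form of the method. Our contributions are the following.

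\begin{itemize}
\item[1.] We prove a trade-off between rounds, bits and accuracy for all methods with finite messages (Theorems \ref{two} and \ref{net}). On two nodes and in large dimension, each round improves the logarithm of the error by at most about
\[
\ln\frac{\sqrt{\kappa_f}+1}{\sqrt{\kappa_f}-1}+\frac{3B}{p^2}
\]
on average, where $B$ is the total number of bits, apart from an initial gain of $O(1+\ln\kappa_f)$. On paths with $\ell p$ bits per message and $\ell\ge\ln p$, we obtain the bound $\Omega(\sqrt{\kappa_f\kappa_g}\ln(1/\epsilon))$ for $\kappa_f\ge2$, small $\epsilon$ and $p\ge \ell n\kappa_f\ln(1/\epsilon)$.
\item[2.] We show that both terms are sharp on two nodes for fixed $\kappa_f$ (Corollary \ref{sharp}). The first is attained, with its leading constant, by the heavy-ball method. The second gives the tight bit complexity $\Theta(p^2\ln(1/\epsilon)/J)$ for $2J\le2\sqrt p$ rounds as $\epsilon\to0$.
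\item[3.] We give a short technique for such bounds. We plant a solution in a pair of random subspaces and attach an information measure to each party. An inequality from integral geometry shows that the two measures always stay close. A message changes only one of them, so both grow slowly.
\end{itemize}

Some ingredients have precedents. Round-by-round arguments are classical for pointer chasing \cite{nw}. Information about a planted vector is tracked in the query bounds of \cite{ser}, and factorized transcript likelihoods are standard in distributed estimation \cite{bgmnw}. Averages over random subspaces were used in communication complexity by Klartag and Regev \cite{kr}, and the geometry of the Grassmannian was used in \cite{dks}.

Section 2 states the model and constructs the hard instance. Section 3 proves the lower bounds. Section 4 gives matching methods for two nodes, and Section 5 concludes.

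\subsection{Notation}
Bold lowercase and uppercase letters denote vectors and matrices. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\m e$ is the first coordinate vector. For a subspace $E$, $\m P_E$ is the orthogonal projection onto $E$ and $\m R_E=2\m P_E-\m I$. Uniform distributions on spheres and on sets of subspaces are the rotation-invariant probability measures, and $\|\cdot\|_r$ is the corresponding $L^r$ norm of a function. We put $\ln^+x=\max\{0,\ln x\}$. For a mixing matrix $\tilde{\m W}$, $\kappa_g$ is the ratio of the largest to the smallest positive eigenvalue of $\m I-\tilde{\m W}$.

\section{PROBLEM FORMULATION AND INSTANCE DEVELOPMENT}

\subsection{Problem Formulation}

We make one assumption on the objective and one on the method.

\begin{assum}\label{a1}
Each local function has the form $f_i(\m z)=\frac12\m z\tr\m A_i\m z-\m b_i\tr\m z$, where $\m A_i$ is symmetric, $\mu\m I\preceq\m A_i\preceq L\m I$ and $0<\mu<L$.
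\end{assum}

\begin{assum}\label{a2}
Every node knows the network, $p$, $\mu$, $L$, its own function and a shared random seed that is independent of the functions. In each of $T$ rounds, every node sends a bit string to each neighbor. The lengths are fixed in advance; they may depend on the edge and the round and may be zero. After round $T$, node $i$ outputs $\hat{\m z}_i\in\R^p$. Messages and outputs are arbitrary Borel functions of what the node knows and has received.
\end{assum}

Local computation is therefore unlimited and exact. A node may factor its Hessian, solve local subproblems or build any quasi-Newton matrix. Some limit on precision in the messages is unavoidable, because one real number can encode a matrix.

For $\m z^*\ne\m 0$, the relative error of an output is
\[
\err(\hat{\m z})=\frac{\|\hat{\m z}-\m z^*\|}{\|\m z^*\|}.
\]
We will bound $\E\ln^+(1/\err)$ from above for a random instance. This quantity is at least $\ln(1/\epsilon)$ if $\E\err\le\epsilon$, by Jensen's inequality. It is at least $\frac12\ln(1/\epsilon)$ if $\err\le\epsilon$ with probability at least $1/2$. The bounds therefore apply to both kinds of worst-case guarantee.

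\subsection{Instance Development}

Let $p=2k\ge6$. An odd dimension is handled by using the instance of dimension $p-1$ and adding $\frac\mu2z_p^2$ to each function. Fix $\kappa>1$ and set
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c=\mu\sqrt\kappa .
\]
We first construct an instance for two parties.

\paragraph{Subspaces and frames}
Let $\C G$ be the set of $k$-dimensional subspaces of $\R^p$, with uniform distribution $\nu$. A \emph{frame} is a pair $\theta=(\m u,\m v)$ of orthonormal vectors, and $\sigma$ is the uniform distribution on frames. We say that $E\in\C G$ \emph{fits} $\theta$ if $\m u\in E$ and $\m v\in E^\perp$.

Let $\nu_\theta$ be the uniform distribution on the subspaces that fit $\theta$. Let $\sigma_E$ be the law of a frame whose vectors are independent and uniform on the unit spheres of $E$ and $E^\perp$. The orthogonal group acts transitively on fitting pairs, so they carry a unique invariant probability measure. Hence
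\begin{equation}\label{swap}
\sigma(d\theta)\,\nu_\theta(dE)=\nu(dE)\,\sigma_E(d\theta).
\end{equation}
For unit vectors $\m x\ne\pm\m y$, define the frame
\[
\theta(\m x,\m y)=\left(\frac{\m x+\m y}{\|\m x+\m y\|},\ \frac{\m x-\m y}{\|\m x-\m y\|}\right).
\]
If $E$ fits $\theta(\m x,\m y)$, then $\m R_E\m x=\m y$.

\paragraph{Local objectives}
Put $\m H_E=\mu\m P_E+\kappa\mu(\m I-\m P_E)$. Party $j\in\{1,2\}$ receives a subspace $E_j\in\C G$, which defines its function:
\begin{equation}\label{F}
F_1(\m z)=\tfrac12\m z\tr\m H_{E_1}\m z,\qquad
F_2(\m z)=\tfrac12\m z\tr\m H_{E_2}\m z-\m z\tr(\m H_{E_2}+c\m I)\m e .
\end{equation}
Since $(1+q)/(1-q)=\sqrt\kappa$, checking on $E$ and on $E^\perp$ gives
\begin{equation}\label{cayley}
\m H_E(\m I+q\m R_E)=c(\m I-q\m R_E).
\end{equation}
This is the reflection identity behind Peaceman--Rachford splitting \cite{lm}.

\paragraph{Planting the solution}
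Let $\bm\xi$ and $\bm\eta$ be independent uniform unit vectors in $\R^p$. Write $\bm\xi=(\xi_1,\bm\xi')$ and define the unit vector
\[
\bm\zeta=\left(\sqrt{1-q^4\|\bm\xi'\|^2},\ q^2\bm\xi'\right).
\]
Set $\theta_1=\theta(\bm\zeta,\bm\eta)$ and $\theta_2=\theta(\bm\eta,\bm\xi)$; these frames are defined almost surely. Given $(\bm\xi,\bm\eta)$, draw
\begin{equation}\label{plant}
E_1\sim\nu_{\theta_1}\quad\text{and}\quad E_2\sim\nu_{\theta_2}\quad\text{independently.}
\end{equation}
The parties do not see $\bm\xi$ or $\bm\eta$. The next two lemmas show that these hidden vectors determine the minimizer, and that each frame on its own has small relative entropy with respect to $\sigma$.

\begin{lemma}\label{sol}
Let $\omega=\zeta_1-q^2\xi_1$. Then $0<\omega<2$, and under \eqref{plant} the minimizer of $F_1+F_2$ is
\[
\m z^*=\frac{\bm\zeta+q\bm\eta}{\omega}.
\]
In particular, $\|\m z^*\|\ge1/(2\sqrt\kappa)$.
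\end{lemma}
\begin{proof}
We have $\zeta_1>0$ and $\zeta_1^2-q^4\xi_1^2=1-q^4>0$, so $0<\omega<2$. By construction,
\[
\bm\zeta-q^2\bm\xi=\omega\m e,\qquad \m R_{E_1}\bm\zeta=\bm\eta,\qquad \m R_{E_2}\bm\eta=\bm\xi .
\]
For the stated $\m z^*$, it follows that
\[
\omega\m z^*=(\m I+q\m R_{E_1})\bm\zeta,\qquad
\omega(\m z^*-\m e)=q(\m I+q\m R_{E_2})\bm\eta .
\]
Then \eqref{cayley} gives
\[
\omega\m H_{E_1}\m z^*+\omega\m H_{E_2}(\m z^*-\m e)=c(\bm\zeta-q\bm\eta)+cq(\bm\eta-q\bm\xi)=c\,\omega\m e,
\]
which is the optimality condition. Finally, $\|\m z^*\|\ge(1-q)/2$ and $1-q\ge1/\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{ent}
Each frame $\theta_j$ has a density $\pi_j$ with respect to $\sigma$. The relative entropies $\Delta_j=\E\ln\pi_j(\theta_j)$ satisfy
\[
\Delta_2=0,\qquad 0\le\Delta_1\le2p\ln\frac1q+\ln(4\sqrt p).
\]
\end{lemma}
\begin{proof}
By rotation invariance, $\theta(\cdot,\cdot)$ maps two independent uniform unit vectors to a uniform frame. Thus $\Delta_2=0$. The vector $\bm\eta$ is uniform and independent of $\bm\zeta$, and relative entropy does not increase under a map. It therefore suffices to bound the relative entropy of $\bm\zeta$ with respect to the uniform distribution on the sphere.

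The vector $\bm\xi'$ has density $C_p(1-\|\m x\|^2)^{-1/2}$ on the unit ball of $\R^{p-1}$, and each hemisphere contributes half of it. The vector $\bm\zeta$ lies in the upper hemisphere, and its last $p-1$ coordinates are $q^2\bm\xi'$. So its density with respect to the uniform distribution, evaluated at $\bm\zeta$, is
\[
2q^{-2(p-1)}\frac{\zeta_1}{|\xi_1|}\le\frac{2q^{-2p}}{|\xi_1|}.
\]
Write $\bm\xi=\m g/\|\m g\|$ with $\m g$ standard Gaussian. We have $\E\ln\|\m g\|\le\frac12\ln p$ and $\E\ln|g_1|=-(\gamma+\ln2)/2>-\ln2$, where $\gamma$ is Euler's constant. Hence $\E\ln(1/|\xi_1|)\le\ln(2\sqrt p)$, and the bound follows.
\end{proof}

\section{COMPLEXITY ANALYSIS}

In this section we prove a geometric inequality, apply it to two-party protocols and then pass to networks. We use the following result of Busemann and Straus \cite{bs} and Grinberg \cite{grinberg}, in the form for Borel sets given by Gardner \cite{gardner}.

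\begin{lemma}[\cite{bs,grinberg,gardner}]\label{bsg}
Let $1\le j\le N-1$, let $K\subset\R^N$ be a bounded Borel set, and let $E$ be a uniform $j$-dimensional subspace of $\R^N$. If $V_j$ denotes the volume of the unit ball of $\R^j$, then
\[
\E\left(\frac{\operatorname{vol}_j(K\cap E)}{V_j}\right)^{N}\le\left(\frac{\operatorname{vol}_N(K)}{V_N}\right)^{j}.
\]
\end{lemma}

The next lemma says that knowing a set that contains $E$ reveals little about a random frame that $E$ fits.

\begin{lemma}\label{flag}
For every Borel set $\C A\subseteq\C G$,
\[
\int\nu_\theta(\C A)^2\,\sigma(d\theta)\le\nu(\C A)^{2-4/p}.
\]
\end{lemma}
\begin{proof}
We first treat one vector. Let $N/2\le j\le N-1$, and let $\C B$ be a Borel set of $j$-dimensional subspaces of $\R^N$ with uniform measure $b$. For a unit vector $\m u$, let $\alpha(\m u)$ be the probability that a uniform $j$-dimensional subspace containing $\m u$ belongs to $\C B$. We claim that
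\begin{equation}\label{one}
\|\alpha\|_2\le b^{1-1/N}.
\end{equation}
Let $\bar\alpha(E)$ be the mean of $\alpha$ over the unit sphere of $E$, and let
\[
K=\{r\m u:\ \|\m u\|=1,\ 0\le r\le\alpha(\m u)^{1/j}\}.
\]
Polar coordinates give $\operatorname{vol}_j(K\cap E)=V_j\bar\alpha(E)$ and $\operatorname{vol}_N(K)=V_N\|\alpha\|_{N/j}^{N/j}$. By Lemma \ref{bsg} and $N/j\le2$,
\[
\|\bar\alpha\|_N\le\|\alpha\|_{N/j}\le\|\alpha\|_2 .
\]
Now average $\alpha(\m u)1_{\C B}(E)$ over uniform pairs with $\m u\in E$, in both orders. With H\"older's inequality, this gives
\[
\|\alpha\|_2^2=\E\left[1_{\C B}(E)\bar\alpha(E)\right]\le b^{1-1/N}\|\bar\alpha\|_N\le b^{1-1/N}\|\alpha\|_2,
\]
which proves \eqref{one}.

Let $\alpha$ now be the function associated with $\C A$, so that $N=p$ and $j=k$. Fix $\m u$. If $E$ is uniform among the subspaces containing $\m u$, then $E^\perp$ is a uniform $k$-dimensional subspace of $\m u^\perp$. Requiring in addition that $\m v\in E^\perp$ gives the law $\nu_{(\m u,\m v)}$. We apply \eqref{one} inside $\m u^\perp$, with $N=p-1$ and $j=k$, and obtain
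\[
\E_{\m v}\,\nu_{(\m u,\m v)}(\C A)^2\le\alpha(\m u)^{2(p-2)/(p-1)},
\]
where $\m v$ is uniform on the unit sphere of $\m u^\perp$. Averaging over $\m u$ and using Jensen's inequality and \eqref{one} yields
\[
\int\nu_\theta(\C A)^2\,\sigma(d\theta)\le\|\alpha\|_2^{2(p-2)/(p-1)}\le\nu(\C A)^{2(p-2)/p}.\qedhere
\]
\end{proof}

An \emph{$(m,B)$-protocol} is a deterministic two-party protocol of the following kind. The parties alternate in sending $m\ge0$ messages, and party 2 sends the last one. Each message is a Borel function of the sender's subspace and the earlier messages. At most $2^B$ transcripts occur as $(E_1,E_2)$ ranges over $\C G^2$. Party 1 then outputs $\hat{\m z}$, a Borel function of $E_1$ and the transcript.

Fix such a protocol, draw its inputs from \eqref{plant}, and let $\Pi^t$ consist of the first $t$ messages. For a possible value $\tau$ of $\Pi^t$, let $\C A_j(\tau)$ be the set of inputs on which party $j$ would send each of its messages in $\tau$, given the preceding ones. Then $\Pi^t=\tau$ exactly when $(E_1,E_2)\in\C A_1(\tau)\times\C A_2(\tau)$. Consequently,
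\begin{equation}\label{rect}
\Pr(\Pi^t=\tau\mid\theta_1,\theta_2)=\nu_{\theta_1}(\C A_1(\tau))\,\nu_{\theta_2}(\C A_2(\tau)),
\end{equation}
and the numbers $Q(\tau)=\nu(\C A_1(\tau))\,\nu(\C A_2(\tau))$ sum to one.

By \eqref{swap} and Lemma \ref{ent}, a value with $Q(\tau)=0$ has probability zero. We omit such values from all sums. Define
\begin{equation}\label{pot}
r_j^t=\frac{\nu_{\theta_j}(\C A_j(\Pi^t))}{\nu(\C A_j(\Pi^t))},\qquad a_j^t=\E\ln r_j^t .
\end{equation}
Almost surely $r_j^t>0$. Moreover, $\ln r_j^t$ is integrable by \eqref{rect}, because there are finitely many transcripts and $x\ln x$ is bounded on $[0,1]$. The number $a_j^t$ measures what the messages of party $j$ say about its frame. The following lemma is the main step.

\begin{lemma}\label{bal}
For every $0\le t\le m$ and $\{i,j\}=\{1,2\}$,
\[
a_i^t\le a_j^t+\Delta_i+\frac{3B}{p}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality,
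\[
a_i^t-a_j^t-\Delta_i\le\ln\E\frac{r_i^t}{r_j^t\,\pi_i(\theta_i)} .
\]
Expand the expectation using \eqref{rect}. The factor $\nu_{\theta_j}(\C A_j(\tau))$ cancels wherever it is positive, and what remains depends only on $\theta_i$. Therefore
\begin{align*}
\E\frac{r_i^t}{r_j^t\,\pi_i(\theta_i)}
&\le\sum_\tau\frac{\nu(\C A_j(\tau))}{\nu(\C A_i(\tau))}\,\E\frac{\nu_{\theta_i}(\C A_i(\tau))^2}{\pi_i(\theta_i)}
\le\sum_\tau\frac{\nu(\C A_j(\tau))}{\nu(\C A_i(\tau))}\int\nu_\theta(\C A_i(\tau))^2\,\sigma(d\theta)\\
&\le\sum_\tau\nu(\C A_j(\tau))\,\nu(\C A_i(\tau))^{1-4/p}
\le\sum_\tau Q(\tau)^{1-4/p}\le2^{4B/p}.
\end{align*}
The third inequality is Lemma \ref{flag}. The last is H\"older's inequality for a sum of at most $2^B$ terms. Since $4\ln2<3$, the lemma follows.
\end{proof}

We next relate $a_2^m$ to the output. Write $\theta_1=(\m u,\m v)$ and define
\[
d_1=\operatorname{dist}\big(\m u,\operatorname{span}(\m P_{E_1}\hat{\m z})\big),\qquad
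d_2=\operatorname{dist}\big(\m v,\operatorname{span}((\m I-\m P_{E_1})\hat{\m z})\big).
\]
Both numbers lie in $[0,1]$.

\begin{lemma}\label{out}
We have
\[
(k-2)\,\E\ln\frac1{d_1d_2}\le a_2^m+\Delta_1+2\ln(k-1).
\]
\end{lemma}
\begin{proof}
The distance $d$ from a uniform unit vector in $\R^k$ to a fixed line through the origin has density $Cx^{k-2}(1-x^2)^{-1/2}$ on $(0,1)$. Hence, for $0\le y\le1$,
\[
\Pr(d\le y)=y^{k-1}\int_0^1Cx^{k-2}(1-y^2x^2)^{-1/2}\,dx\le y^{k-1}.
\]
It follows that $\E\,d^{-(k-2)}\le k-1$. This also holds for the distance to the zero subspace, which equals one.

Regard $\Psi=(d_1d_2)^{-(k-2)}$ as a function $\Psi(\theta_1,E_1,\Pi^m)$. For fixed $E$ and $\tau$ the output is fixed, and the two frame vectors are independent under $\sigma_E$. Thus
\[
\int\Psi(\theta,E,\tau)\,\sigma_E(d\theta)\le(k-1)^2 .
\]
Cancelling the factor of party 2 as in Lemma \ref{bal}, and then using \eqref{swap}, we get
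\begin{align*}
\E\frac{\Psi}{r_2^m\,\pi_1(\theta_1)}
&\le\sum_\tau\nu(\C A_2(\tau))\int\sigma(d\theta)\int_{\C A_1(\tau)}\Psi(\theta,E,\tau)\,\nu_\theta(dE)\\
&\le(k-1)^2\sum_\tau Q(\tau)=(k-1)^2 .
\end{align*}
Jensen's inequality now gives $\E\ln\Psi-a_2^m-\Delta_1\le2\ln(k-1)$.
\end{proof}

Lemmas \ref{bal} and \ref{out} together give the trade-off for two parties.

\begin{theorem}\label{two}
Let $p\ge6$ be even and $\kappa>1$. On the instance \eqref{F}, \eqref{plant}, every $(m,B)$-protocol satisfies
\begin{equation}\label{main}
\E\ln^+\frac1{\err(\hat{\m z})}\le\frac12+\min\left\{2\Lambda,\ \Lambda+\frac14\ln\kappa\right\},
\end{equation}
where
\begin{equation}\label{Lam}
\Lambda=\frac{p\,(m+2)}{p-4}\left(\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+\frac{3B}{p^2}+\frac{2\ln p}{p}\right).
\end{equation}
\end{theorem}
\begin{proof}
We have $a_1^0=a_2^0=0$. Suppose that party $i$ sends message $t$, and let $j$ be the other party. Then $\C A_j(\Pi^t)=\C A_j(\Pi^{t-1})$, so $a_j^t=a_j^{t-1}$. Lemma \ref{bal} gives
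\[
a_i^t\le a_j^{t-1}+\Delta_i+\frac{3B}{p}.
\]
The senders alternate, party 1 sends at most $m/2$ messages, and $\Delta_2=0$. Hence
\[
a_2^m\le\frac m2\Delta_1+\frac{3mB}{p}.
\]
By Lemmas \ref{out} and \ref{ent},
\[
\frac{p-4}{2}\,\E\ln\frac1{d_1d_2}
\le(m+2)\left(\frac{\Delta_1}{2}+\frac{3B}{p}+\ln\frac p2\right)
\le(m+2)\left(p\ln\frac1q+\frac{3B}{p}+\frac54\ln p\right).
\]
Therefore
\begin{equation}\label{dd}
\E\ln\frac1{d_1}+\E\ln\frac1{d_2}\le2\Lambda .
\end{equation}

It remains to compare $d_1$ and $d_2$ with the error. Put $c_\pm=\|\bm\zeta\pm\bm\eta\|/2$, so that $c_+^2+c_-^2=1$. By Lemma \ref{sol},
\[
\m z^*=\frac{1+q}{\omega}\left(c_+\m u+\frac{c_-}{\sqrt\kappa}\m v\right),\qquad\|\m z^*\|\le\frac{1+q}{\omega}.
\]
Projecting $\hat{\m z}-\m z^*$ onto $E_1$ and onto $E_1^\perp$ gives
\begin{equation}\label{ee}
\err(\hat{\m z})\ge c_+d_1,\qquad\err(\hat{\m z})\ge\frac{c_-d_2}{\sqrt\kappa}.
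\end{equation}
Both right-hand sides are at most one.

Since $\bm\eta$ is uniform and independent of $\bm\zeta$, each of $c_\pm^2=(1\pm\bm\zeta\tr\bm\eta)/2$ has the beta distribution with both parameters equal to $(p-1)/2$. Thus
\[
\E\,c_\pm^{-2}=\frac{2(p-2)}{p-3}\le\frac83<e,
\]
and Jensen's inequality gives $\E\ln(1/c_\pm)\le1/2$. The first inequality in \eqref{ee}, together with \eqref{dd}, yields the bound $\frac12+2\Lambda$. Averaging the logarithms of the two inequalities in \eqref{ee} yields the bound $\frac12+\Lambda+\frac14\ln\kappa$.
\end{proof}

We now place the two functions on distant parts of a network.

\begin{theorem}\label{net}
Consider a connected network of $n$ nodes, and let $S_1,S_2$ be disjoint sets of $s\ge1$ nodes each, at graph distance $D$. Let $p\ge6$ be even and put
\[
\kappa=1+\frac{2s}{n}(\kappa_f-1).
\]
There is a distribution on problems satisfying Assumption \ref{a1} with the following property. Suppose that a method satisfies Assumption \ref{a2}, and that the messages leaving $S_1$ and those leaving $S_2$ contain at most $B$ bits altogether. Then the output of every node in $S_1$ satisfies \eqref{main} and \eqref{Lam} with $m=\lfloor T/D\rfloor$.
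\end{theorem}
\begin{proof}
Draw $(E_1,E_2)$ from \eqref{plant}. For $i\in S_j$, let $\m A_i=\mu\m P_{E_j}+L(\m I-\m P_{E_j})$. For all other nodes, let $\m A_i=\mu\m I$. Put
\[
\m b_i=\frac{n}{2s}(\m H_{E_2}+c\m I)\m e\quad\text{for }i\in S_2,
\]
and $\m b_i=\m 0$ otherwise. Assumption \ref{a1} holds. Since $s(L-\mu)=\frac n2(\kappa-1)\mu$, we have $\sum_if_i=\frac n2(F_1+F_2)$.

Fix the random seed. Let $X_j^t$ be the list of all messages sent from $S_j$ to its complement in rounds $1,\ldots,t$; it is empty for $t\le0$. Let $j'=3-j$. We claim that, after round $t$, the knowledge of a node at distance $h\ge1$ from $S_{j'}$ is determined by $E_j$ and $X_{j'}^{t-h+1}$.

The claim is clear for $t=0$. In round $t$, the node hears directly from $S_{j'}$ only if $h=1$, and those messages belong to $X_{j'}^t$. Every other neighbor lies outside $S_{j'}$, at distance at least $h-1$ from it. By induction, its message is determined by $E_j$ and $X_{j'}^{t-h+1}$. This proves the claim.

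It follows that $X_j^t$ is determined by $E_j$ and $X_{j'}^{t-D}$. Also, the outputs in $S_1$ are determined by $E_1$ and $X_2^{T-D+1}$.

Let the two parties alternate for $m=\lfloor T/D\rfloor$ messages, with party 2 last. As message $l$, its sender $j$ transmits $X_j^{lD}$, which it can compute from $E_j$ and the previous message. Since $mD\ge T-D+1$, party 1 can then compute the output of any node in $S_1$. The transcript is determined by $(X_1^T,X_2^T)$, which takes at most $2^B$ values. We have obtained an $(m,B)$-protocol. Apply Theorem \ref{two} and average over the seed.
\end{proof}

Theorem \ref{net} gives explicit lower bounds on the number of rounds.

\begin{corollary}\label{rounds}
In the setting of Theorem \ref{net}, let $p\ge8$ and $0<\epsilon\le1/e$. Suppose that $\E\err(\hat{\m z}_i)\le\epsilon$ for some $i\in S_1$, and put $K=\sqrt{2s(\kappa_f-1)/n}$. Then
\begin{equation}\label{simple}
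\ln\frac1\epsilon\le8\left(\frac TD+2\right)\left(\frac2K+\frac{3B}{p^2}+\frac{2\ln p}{p}\right).
\end{equation}
In particular, the following statements hold.
\begin{itemize}
\item[(1)] If $B+p\ln p\le p^2/K$, then $T+2D\ge\frac1{40}DK\ln(1/\epsilon)$.
\item[(2)] Let the network be a path with $n=3s$ nodes and Metropolis weights, and let $S_1,S_2$ be its first and last $s$ nodes. Suppose that every message has at most $\ell p$ bits, where $\ell\ge\ln p$. Then
\begin{equation}\label{path}
T+2D\ge\min\left\{\frac{DK}{32}\ln\frac1\epsilon,\ \sqrt{\frac{Dp}{112\,\ell}\ln\frac1\epsilon}\right\}.
\end{equation}
If also $p\ge\ell n\kappa_f\ln(1/\epsilon)$ and $K\ln(1/\epsilon)\ge128$, then
\[
T\ge\frac1{160}\sqrt{(\kappa_f-1)\kappa_g}\,\ln\frac1\epsilon .
\]
\end{itemize}
\end{corollary}
\begin{proof}
We have $K=\sqrt{\kappa-1}$ and $\ln(1/q)=2\operatorname{arsinh}(1/K)\le2/K$. By \eqref{main} and $\epsilon\le1/e$, we have $\frac12\ln(1/\epsilon)\le2\Lambda$. Since $p/(p-4)\le2$, this gives \eqref{simple}. Under the hypothesis of (1), the last factor in \eqref{simple} is at most $5/K$, which proves (1).

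For (2), one edge leaves each of $S_1$ and $S_2$, so we may take $B=2T\ell p$. With $T'=T+2D\ge2$, inequality \eqref{simple} implies
\[
\ln\frac1\epsilon\le\frac{16T'}{DK}+\frac{56\,\ell\,T'^2}{Dp}.
\]
One of the two terms is at least $\frac12\ln(1/\epsilon)$, which proves \eqref{path}.

Under the additional hypotheses, $p\ge\ell DK^2\ln(1/\epsilon)$. The first term in \eqref{path} is then the smaller one, and $T\ge DK\ln(1/\epsilon)/64$. Here $\m I-\tilde{\m W}$ is one third of the Laplacian of the path, so $\kappa_g=\cot^2(\pi/(2n))\le(2n/\pi)^2$. Hence $D=s+1\ge\frac12\sqrt{\kappa_g}$. Substituting $K=\sqrt{2(\kappa_f-1)/3}$ completes the proof.
\end{proof}

\begin{remark}
Assumption \ref{a2} covers DPDM \cite{wwz} and the other methods of Section 1 whenever their messages are sent in finite precision. It equally covers sketched or compressed Hessians. The bounds do not contradict fast local rates such as those in \cite{liu}. They show that, in the worst case on two nodes or a path, and in large dimension, such rates cannot improve the order of the round count until $\Omega(p^2/\sqrt{\kappa_f})$ bits have been exchanged. Rescaling the linear term puts $\m z^*$ arbitrarily close to the starting point $\m 0$, so a small initial distance does not remove this cost.

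The Hessians in the hard instance satisfy $\|\m A_i-\m A_j\|\le L-\mu$. Taking $L=\mu+\delta$ and $n=2$ gives $K=\sqrt{\delta/\mu}$. Corollary \ref{rounds}(1) is therefore also a version, without the span assumption, of the lower bound in \cite{as} for Hessians that differ by at most $\delta$.
\end{remark}

\begin{remark}
Theorem \ref{two} also applies to least squares with limited memory. Up to a constant, $F_j$ is a sum of $p$ squared residuals with coefficient matrix $\m H_{E_j}^{1/2}/\sqrt2$. Stream the rows of $F_2$ and then those of $F_1$. The normal matrix has condition number at most $\kappa$. An algorithm that makes $J$ passes and retains $M$ bits between rows gives, for each random seed, a $(2J-1,(2J-1)M)$-protocol: the parties pass the memory to each other. For even $p\ge8$, expected relative error $\epsilon\le1/e$ therefore requires
\[
\ln\frac1\epsilon\le8(2J+1)\left(\frac{2}{\sqrt{\kappa-1}}+\frac{6JM}{p^2}+\frac{2\ln p}{p}\right).
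\]
\end{remark}

\section{MATCHING METHODS}

In this section we show that the first two terms in \eqref{Lam} are attained by classical methods with rounded messages. Let $n=2$, so that $s=D=1$ and $\kappa=\kappa_f$.

A guarantee with finitely many bits needs a known scale. Let $\C Q$ be the class of two-node problems satisfying Assumption \ref{a1} with
\[
\|\m b_1\|,\|\m b_2\|\le2L,\qquad\|\m z^*\|\ge\frac1{2\sqrt\kappa}.
\]
By Lemma \ref{sol}, the hard instance belongs to $\C Q$ almost surely. Every problem in $\C Q$ has $\|\m z^*\|\le2\kappa$.

\begin{theorem}\label{upper}
Let $p\ge2$ and $0<\epsilon<1$. Each of the following budgets suffices for a deterministic method to achieve $\err(\hat{\m z}_1)\le\epsilon$ on all of $\C Q$.
\begin{itemize}
\item[(1)] Any number $T$ of rounds with $(2T+1)q^T\le\epsilon/2$, and $O(p\ln(p\kappa/\epsilon))$ bits per round.
\item[(2)] For any integer $J\ge1$, $2J$ rounds and a total of
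\[
O\left(p^2\ln(p\kappa)+\frac{p^2}{J}\ln\frac1\epsilon+Jp\ln\frac{p\kappa}{\epsilon}\right)\ \text{bits}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\epsilon'=\epsilon/(2\sqrt\kappa)$, so that $\epsilon'\le\epsilon\|\m z^*\|$.

(1) We use the heavy-ball method \cite{polyak}. Both nodes start from $\m z^{-1}=\m z^0=\m 0$. In each round they exchange their gradients at $\m z^t$, rounded with error at most $\mu\epsilon'/2$. Let $\tilde{\m g}^t$ be the mean of the two rounded gradients. Both nodes compute
\[
\m z^{t+1}=\m z^t-\frac{(1-q)^2}{\mu}\tilde{\m g}^t+q^2(\m z^t-\m z^{t-1}).
\]
Let $\bar{\m A}=(\m A_1+\m A_2)/2$ and
\[
\m X=\frac1{2q}\left((1+q^2)\m I-\frac{(1-q)^2}{\mu}\bar{\m A}\right).
\]
The spectrum of $\m X$ lies in $[-1,1]$. The errors $\m d^t=\m z^t-\m z^*$ satisfy
\[
\m d^{t+1}=2q\m X\m d^t-q^2\m d^{t-1}+\m w^t,\qquad\|\m w^t\|\le(1-q)^2\epsilon'/2 .
\]
Let $U_t$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Then
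\[
\m d^t=q^t\big(U_t(\m X)-qU_{t-1}(\m X)\big)\m d^0+\sum_{j=0}^{t-1}q^jU_j(\m X)\m w^{t-1-j}.
\]
Since $\|U_j(\m X)\|\le j+1$, we obtain $\|\m d^t\|\le(2t+1)q^t\|\m z^*\|+\epsilon'/2$. This gives the required accuracy at $t=T$.

Moreover, $(2t+1)q^t\le2/(1-q)\le2\sqrt\kappa$, so all gradients have norm $O(L\kappa^{3/2})$. Rounding them to a fixed grid takes $O(\ln(p\kappa/\epsilon))$ bits per coordinate.

(2) Let $\vartheta=\frac12(\epsilon'/(4\kappa))^{1/J}$. In the first round, node 2 sends a symmetric matrix $\tilde{\m A}_2$ with $\|\tilde{\m A}_2-\m A_2\|\le\vartheta\mu$. This takes $O(p^2\ln(p\kappa/\vartheta))$ bits. The matrix $\m M=\m A_1+\tilde{\m A}_2$ satisfies
\[
\m M\succeq\mu\m I,\qquad\|\m I-\m M^{-1}(\m A_1+\m A_2)\|\le\vartheta .
\]
Starting from $\m z=\m 0$, repeat the following pair of rounds $J$ times. Node 1 sends $\m z$. Node 2 returns a vector $\tilde{\m g}$ within $\mu\epsilon'/8$ of $\nabla f_2(\m z)$. Node 1 then replaces $\m z$ by $\m z-\m M^{-1}(\nabla f_1(\m z)+\tilde{\m g})$, rounded to a grid with error at most $\epsilon'/8$.

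Each repetition changes an error $x$ to at most $\vartheta x+\epsilon'/4$. The final error is at most $2\kappa\vartheta^J+\epsilon'/2\le\epsilon'$. The iterates have norm $O(\kappa)$, so each vector takes $O(p\ln(p\kappa/\epsilon))$ bits.
\end{proof}

We say that a method \emph{solves} $\C Q$ if $\E\err(\hat{\m z}_1)\le\epsilon$ for every problem in $\C Q$.

\begin{corollary}\label{sharp}
Fix $\kappa_f>1$, and consider two-node methods satisfying Assumption \ref{a2} in even dimension $p$.
\begin{itemize}
\item[(1)] Let the bit budgets $B_p$ satisfy $B_p/(p\ln p)\to\infty$ and $B_p/p^2\to0$. Let $T^*(p,\epsilon)$ be the least number of rounds needed to solve $\C Q$ with at most $B_p$ bits. As $\epsilon\to0$, both $\liminf_{p\to\infty}T^*(p,\epsilon)$ and $\limsup_{p\to\infty}T^*(p,\epsilon)$ equal
\[
(1+o(1))\,\ln\frac1\epsilon\Big/\ln\frac{\sqrt{\kappa_f}+1}{\sqrt{\kappa_f}-1}.
\]
\item[(2)] Fix $J\ge1$ and $p\ge\max\{8,J^2\}$. For all sufficiently small $\epsilon$, the least number of bits needed to solve $\C Q$ in $2J$ rounds is
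\[
\Theta\left(\frac{p^2}{J}\ln\frac1\epsilon\right),
\]
with absolute implied constants.
\end{itemize}
\end{corollary}
\begin{proof}
For fixed $\epsilon$, the method of Theorem \ref{upper}(1) fits the budget $B_p$ once $p$ is large. Its round count does not depend on $p$ and has the stated asymptotic form. Conversely, letting $p\to\infty$ in the second bound of \eqref{main} gives
\[
\ln\frac1\epsilon\le\frac12+\frac14\ln\kappa_f+\left(\liminf_{p\to\infty}T^*(p,\epsilon)+2\right)\ln\frac1q .
\]
This proves (1).

For (2), the upper bound follows from Theorem \ref{upper}(2) and $Jp\le p^2/J$. Inequality \eqref{simple} with $T=2J$ gives
\[
B\ge(1-o(1))\frac{p^2\ln(1/\epsilon)}{48(J+1)}\qquad\text{as }\epsilon\to0.\qedhere
\]
\end{proof}

\section{CONCLUSIONS}

We proved a lower bound for decentralized quadratic optimization that counts rounds and bits and places no restriction on how messages are computed. On two nodes and on paths, in sufficiently large dimension, no quasi-Newton scheme with vector-size messages improves on the worst-case order of accelerated first-order methods. On two nodes with a fixed condition number, even the leading constant of the heavy-ball method cannot be improved with $o(p^2)$ bits. These are worst-case statements, and they leave room for the gains observed on structured problems in \cite{wwz}.

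Two questions remain open. First, our bound rules out an improvement in order below about $p^2/\sqrt{\kappa_f}$ bits, whereas sending a useful approximate Hessian takes $O(p^2\ln(p\kappa_f))$ bits. The exponent of $p$ is therefore sharp, but we have not determined how this threshold depends on $\kappa_f$. Second, Theorem \ref{net} uses only two groups of nodes, and we do not claim that it is tight on every network.

\begin{thebibliography}{99}
\small
\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{gt} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
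\bibitem{kovalev} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{esom} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``A decentralized second-order method with exact linear convergence rate for consensus optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 2, 2016.
\bibitem{nt} J. Zhang, Q. Ling, and A. M.-C. So, ``A Newton tracking algorithm with exact linear convergence for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 7, 2021.
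\bibitem{dbfgs} M. Eisen, A. Mokhtari, and A. Ribeiro, ``Decentralized quasi-Newton methods,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{wwz} L. Wang, H. Wu, and H. Zhang, ``A decentralized primal-dual method with quasi-Newton tracking,'' arXiv:2304.01614, 2023.
\bibitem{liu} H. Liu, J. Zhang, A. M.-C. So, and Q. Ling, ``A communication-efficient decentralized Newton's method with provably faster convergence,'' arXiv:2210.00184, 2022.
\bibitem{agafonov} A. Agafonov, A. Novitskii, A. Rogozin, Y. Sokolov, D. Kamzolov, A. Dyakonov, M. Tak\'a\v{c}, and A. Gasnikov, ``Decentralized inexact cubic Newton method with consensus procedure,'' arXiv:2605.21169, 2026.
\bibitem{obzherin} E. R. Obzherin, R. M. Mozhaev, A. V. Gasnikov, M. Tak\'a\v{c}, A. D. Agafonov, and D. I. Kamzolov, ``Certified residual quasi-Newton methods for distributed variational inequalities,'' arXiv:2609.22481, 2026.
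\bibitem{dks} Y. Dagan, G. Kur, and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Proc. COLT}, 2019.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{ka} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
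\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016.
\bibitem{kr} B. Klartag and O. Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. STOC}, 2011.
\bibitem{lm} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
\bibitem{bs} H. Busemann and E. G. Straus, ``Area and normality,'' \emph{Pacific J. Math.}, vol. 10, pp. 35--72, 1960.
\bibitem{grinberg} E. L. Grinberg, ``Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies,'' \emph{Math. Ann.}, vol. 291, pp. 75--86, 1991.
\bibitem{gardner} R. J. Gardner, ``The dual Brunn--Minkowski theory for bounded Borel sets: Dual affine quermassintegrals and inequalities,'' \emph{Adv. Math.}, vol. 216, pp. 358--386, 2007.
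\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\end{thebibliography}

\end{document}
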